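# Tight relaxations in distributionally robust control: a phase transition in the number of samples for independent disturbances on a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest Wasserstein radius at which the semidefinite relaxation of Brouillon, Martin, Lygeros, Dörfler, and Ferrari-Trecate for distributionally robust control is exact. They guarantee exactness when the squared radius is below the mean squared distance from the $N$ samples to the boundary of the support. For disturbance windows with $d$ independent entries, whose densities on an interval are bounded above and below, this quantity is of order $d^{-2}$. In the same setting we determine, up to constants and with probability $1-O(1/N)$, the largest squared radius at which exactness holds for all convex quadratic costs of rank at most $k$. For every fixed $\eta\in(0,1)$, it is of order $\lceil N/k\rceil/d^2$ if $N\le(1-\eta)d$, and of order one if $N\ge(1+\eta)d$. In the second regime the known condition can thus be relaxed by a factor of order $d^2$, and no more. For unrestricted rank and $N=o(d)$, it is asymptotically sharp. We also give a scalar plant with saturated noise and response length $T$ for which, with high probability, the value of the synthesis program is inexact at every radius if $N\le cT$, and exact up to a constant radius if $N\ge CT$.

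## I. Introduction

Controllers are often designed from recorded disturbances rather than from a known probability law. Wasserstein distributionally robust (DR) optimization protects such designs against sampling error by minimizing the worst expected cost over a ball around the empirical distribution [2], [3]. Its practical value rests on exact convex reformulations. For quadratic costs and unbounded support, the worst-case cost is the value of a semidefinite program (SDP) at every radius [3]. Related structure underlies recent work on DR linear quadratic control [4]–[6].

Physical disturbances are bounded, however, and imposing the bound can destroy this structure. General SDP hierarchies approach the worst-case cost as their size grows [7]. Brouillon et al. [1] instead obtain a single SDP, on which they build their Distributionally Robust Infinite-horizon Controller (DRInC). This SDP always gives an upper bound. They prove that it is exact when the squared radius is below $\epsilon_\partial$, the mean squared distance from the samples to the boundary of the support. We know of no weaker a priori condition.

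This condition is demanding in control. Each sample is a window of $d$ numbers, with $d$ proportional to the length of the closed-loop response. A single entry near its bound places the whole window near the boundary, so that typically $\epsilon_\partial\asymp d^{-2}$. This raises the question of whether the decay is a feature of the proof or of the relaxation.

We show that the answer depends on the number $N$ of samples. Let $\epsilon_k^\star$ be the largest squared radius at which the SDP is exact for all positive semidefinite cost matrices of rank at most $k$. For independent entries with densities bounded above and below on an interval, we prove that, with high probability,

$$
\epsilon_k^\star\asymp\begin{cases}\lceil N/k\rceil\,d^{-2}, & N\le(1-\eta)d,\\ 1, & N\ge(1+\eta)d.\end{cases}
$$

The mechanism is that fewer than $d$ samples leave some directions unobserved. A cost concentrated on these directions makes the adversary stop at a nearby facet. With more samples, every cost forces a displacement of constant size. We extend the horizon-free guarantee to dependent disturbances on product supports, under a small-ball condition and for $N$ at least a constant multiple of $d$. Finally, we give a fixed plant, cost, and noise law for which the synthesis program itself needs a number of samples proportional to $d$ to be exact at any positive radius.

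The proofs use Bang's sign selection argument [8], the small-ball method [9], and net arguments for rectangular random matrices [10]. The transition occurs at the interpolation threshold familiar from linear regression [11].

## II. Problem Statement

### A. System dynamics and worst-case cost

We adopt the setting of [1]. The plant

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C_yx_t+v_t$$

is controllable and observable, with $n$ states, $m$ inputs, and $p$ outputs. A finite impulse response $\Phi(z)=\sum_{l=0}^T\Phi(l)z^{-l}$ from $(w,v)$ to $(x,u)$ is *achievable* [12] if

$$
\begin{bmatrix}zI-A&-B\end{bmatrix}\Phi(z)=\begin{bmatrix}I&0\end{bmatrix},\qquad
\Phi(z)\begin{bmatrix}zI-A\\-C_y\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.\tag{1}
$$

We identify it with the matrix $\Phi$ that maps the window $\zeta=(w_{t-T:t},v_{t-T:t})\in\mathbb R^d$ to $(x_t,u_t)$, where $d=(n+p)(T+1)$. For a weight $D\succ0$, the stage cost is $\zeta^\top Q\zeta$ with $Q=\Phi^\top D\Phi$. This matrix has rank at most $n+m$.

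Windows lie in a compact, full-dimensional polytope $\Xi=\{\zeta:H\zeta\le h\}$. Given samples $\xi^1,\dots,\xi^N\in\Xi$ with empirical law $\widehat{\mathbb P}$, the worst-case cost is

$$
\mathcal R_\epsilon(Q)=\sup\big\{\mathbb E_{\mathbb Q}[\zeta^\top Q\zeta]:\ \mathbb Q(\Xi)=1,\ W_2^2(\widehat{\mathbb P},\mathbb Q)\le\epsilon\big\}.
$$

As in [1], $\epsilon>0$ bounds the *squared* type-2 Wasserstein distance, and from now on we call it the radius. Norms are Euclidean or spectral, and $[N]=\{1,\dots,N\}$.

### B. The relaxation and its exactness radius

In the SDP of [1, Lemma 3], the auxiliary variables $\mu_i$ and $\alpha$ can be set to zero without loss. Its value is therefore

$$
\mathcal S_\epsilon(Q)=\inf_{\lambda,\,s_i,\,\psi_i\ge0}\ \lambda\epsilon+\frac1N\sum_i s_i
\quad\text{s.t.}\quad
\begin{bmatrix}s_i-h^\top\psi_i+\lambda\|\xi^i\|^2&\star\\2\lambda\xi^i-H^\top\psi_i&4(\lambda I-Q)\end{bmatrix}\succeq0,\quad i\in[N].\tag{2}
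$$

Proposition 2 and Lemma 3 of [1] show that $\mathcal S_\epsilon\ge\mathcal R_\epsilon$, with equality if

$$
\epsilon<\epsilon_\partial:=\frac1N\sum_i\operatorname{dist}(\xi^i,\partial\Xi)^2.\tag{3}
$$

The cost matrix is designed from the samples, so an a priori guarantee should hold uniformly in $Q$, as (3) does. The best guarantee of this kind is

$$
\epsilon_k^\star=\sup\big\{\epsilon>0:\ \mathcal S_\epsilon(Q)=\mathcal R_\epsilon(Q)\text{ for all }Q\succeq0\text{ with }1\le\operatorname{rank}Q\le k\big\},
$$

with $\sup\emptyset=0$. For synthesis, we compare

$$V_\epsilon=\inf_\Phi\mathcal R_\epsilon(\Phi^\top D\Phi),\qquad \overline V_\epsilon=\inf_\Phi\mathcal S_\epsilon(\Phi^\top D\Phi).$$

Both infima run over the achievable responses that satisfy the safety constraints of [1], if any are imposed. Since $\mathcal S_\epsilon$ is monotone in $Q$, $\overline V_\epsilon$ is the value of the DRInC program [1, Theorem 7].

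### C. Disturbance models

In all probabilistic statements, the samples are independent copies of a random window $\xi$. Our two-sided estimates use the following model.

**Assumption 1.** $\Xi=\mathcal I^d$ for an interval $\mathcal I\subseteq[-1,1]$. The entries of $\xi$ are independent, with densities between $1/K$ and $K$ on $\mathcal I$.

The entries need not be centered or identically distributed. The second model allows temporal dependence and mass on the boundary.

**Assumption 2.** $\Xi=\Xi_1\times\dots\times\Xi_J$ is a product of polytopes. There are $s,\beta>0$ such that, for every unit vector $\theta$ and every block $j$,

$$\mathbb P\big(|\theta^\top\xi|\ge s,\ \operatorname{dist}(\xi_j,\partial\Xi_j)\ge s\big)\ge\beta.$$

**Remark 1.** On $\mathcal I^d$, Assumption 2 holds with $s,\beta$ independent of $T$ in the following two cases (see Appendix E):

1. The entries are i.i.d., and the restriction of their law to the interior of $\mathcal I$ is neither zero nor a point mass.
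2. The components of $(w_t,v_t)$ are independent stationary Markov chains with transition densities between $1/K$ and $K$.

## III. Background

### A. Duality

Let $Q\succeq0$ be nonzero, and define

$$f_i(\zeta,\lambda)=\zeta^\top Q\zeta-\lambda\|\zeta-\xi^i\|^2,\qquad G(\lambda)=\frac1N\sum_i\max_{\zeta\in\Xi}f_i(\zeta,\lambda)\ge0.$$

Then

$$
\mathcal R_\epsilon(Q)=\min_{\lambda\ge0}\ \lambda\epsilon+G(\lambda),\qquad
\mathcal S_\epsilon(Q)=\min_{\lambda\ge\lambda_{\max}(Q)}\ \lambda\epsilon+G(\lambda).\tag{4}
$$

The first identity is Wasserstein duality [13, Theorem 1]. For the second, the matrix inequality in (2) says that $s_i\ge f_i(\zeta,\lambda)+\psi_i^\top(h-H\zeta)$ for all $\zeta\in\mathbb R^d$. It forces $\lambda\ge\lambda_{\max}(Q)$, and duality for convex quadratic programs then gives the claim.

For $\lambda\ge\lambda_{\max}(Q)$, the function $f_i(\cdot,\lambda)$ is concave. Its set $\mathcal Z_i(\lambda)$ of maximizers over $\Xi$ is convex, and any two maximizers differ by an element of $\ker(\lambda I-Q)$. The first-order condition reads

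$$
\zeta\in\mathcal Z_i(\lambda)\iff\zeta=\operatorname{Proj}_\Xi\big(\xi^i+Q\zeta/\lambda\big).\tag{5}
$$

### B. Probabilistic tools

We use three known facts, in which $C$ is an absolute constant.

* **(F1)** If the entries of $X$ are independent with densities at most $K$, and $\|\theta\|=1$, then $\theta^\top X$ has density at most $\sqrt2K$ [14, Theorem 1.2].
* **(F2)** Let $X$ be an $M\times M'$ matrix, $M\ge M'$, with independent centered entries bounded by $2$. Then $\|X\|\le C(\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. If the entries have unit variance, then with the same probability all singular values are within $C(\sqrt{M'}+t)$ of $\sqrt M$ [15, Theorems 4.4.5 and 4.6.1].
* **(F3)** Over a class of sets of VC dimension $V$, the empirical frequencies of $N$ i.i.d. samples are uniformly within $C\sqrt{V/N}+t$ of the probabilities, with probability at least $1-e^{-2Nt^2}$. This combines [15, Theorem 8.3.23] with the bounded differences inequality.

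## IV. Main Results

We first derive deterministic bounds on the exactness radius. We then evaluate them on random samples and apply them to control design.

### A. Geometry of the exactness radius

We begin by expressing the multiplier condition of [1] as a transport cost. Write $\mathcal Z_i=\mathcal Z_i(\lambda_{\max}(Q))$ and

$$\epsilon(Q)=\frac1N\sum_i\max_{\zeta\in\mathcal Z_i}\|\zeta-\xi^i\|^2.$$

This quantity is invariant under scaling of $Q$, so we may normalize $\lambda_{\max}(Q)=1$.

**Lemma 1.** *$\mathcal S_\epsilon(Q)=\mathcal R_\epsilon(Q)$ if and only if $\epsilon\le\epsilon(Q)$. Hence $\epsilon_k^\star=\inf\{\epsilon(Q):Q\succeq0,\ 1\le\operatorname{rank}Q\le k\}$.*

*Proof.* The function $\lambda\epsilon+G(\lambda)$ is convex. The two minima in (4) therefore agree exactly when its left derivative at $\lambda_{\max}(Q)$ is nonpositive. By Danskin's theorem, this derivative equals $\epsilon-\epsilon(Q)$. ∎

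For a nonzero subspace $L$, we measure the distance to the boundary along $L$ by

$$\delta_i(L)=\min\{\|y\|:y\in L,\ \xi^i+y\in\partial\Xi\},\qquad\mathcal D(L)=\frac1N\sum_i\delta_i(L)^2.$$

The next result strengthens (3) for costs of low rank.

**Proposition 2.** *$\epsilon(Q)\ge\mathcal D(\operatorname{range}Q)\ge\epsilon_\partial$.*

*Proof.* Let $\lambda_{\max}(Q)=1$. The function $f_i(\cdot,1)$ is affine on lines parallel to a top eigenvector of $Q$. An interior maximizer can thus be moved to the boundary without loss, so there is some $\zeta\in\mathcal Z_i\cap\partial\Xi$.

Put $g=Q\zeta$ and $\Delta=\zeta-\xi^i$. By (5), $\xi^i+g$ is not in the interior of $\Xi$, so $\xi^i+tg\in\partial\Xi$ for some $t\in[0,1]$. The projection inequality gives $(g-\Delta)^\top(tg-\Delta)\le0$. Thus $\Delta$ lies in the ball with diameter $[tg,g]$, and $\|\Delta\|\ge t\|g\|\ge\delta_i(\operatorname{range}Q)$. The second inequality is immediate. ∎

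Our main construction shows that this bound is attained in the limit on subspaces orthogonal to the samples.

**Proposition 3.** *Let the samples be linearly independent and lie in the interior of $\Xi$. If $L$ is orthogonal to all samples and $1\le\dim L\le k$, then $\epsilon_k^\star\le\mathcal D(L)$.*

*Proof.* See Appendix A. ∎

On a box, a good subspace can be chosen explicitly.

**Corollary 4.** *Let the samples be as in Proposition 3, and let $\Xi$ be a box. Let $\Pi$ project onto the orthogonal complement of the samples, and suppose that $\pi=\min_j\Pi_{jj}>0$. Then*

$$\epsilon_\partial\le\epsilon_k^\star\le\lceil N/k\rceil\,\pi^{-2}\epsilon_\partial.$$

*Proof.* See Appendix B. ∎

When the samples excite every direction, a different bound takes over. For a product support, let $r_{ij}=\operatorname{dist}(\xi^i_j,\partial\Xi_j)$ and

$$\kappa=\min_j\ \min_{\|\theta\|=1}\ \frac1N\sum_i\min\{|\theta^\top\xi^i|,\,r_{ij}\}^2.$$

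Here the minimum over blocks is taken after averaging over the samples. In $\epsilon_\partial=\frac1N\sum_i\min_jr_{ij}^2$ it is taken before.

**Proposition 5.** *If $\Xi=\Xi_1\times\dots\times\Xi_J$, then $\epsilon(Q)\ge\frac34\kappa$ for every nonzero $Q\succeq0$.*

*Proof.* Let $\lambda_{\max}(Q)=1$ and $\zeta\in\mathcal Z_i$. Put $\Delta=\zeta-\xi^i$ and $\Delta^\circ=\operatorname{Proj}_\Xi(\xi^i+Q\xi^i)-\xi^i$. By (5) and firm nonexpansiveness of the projection, $\|\Delta-\Delta^\circ\|^2\le(\Delta-\Delta^\circ)^\top Q\Delta$. Equivalently, $\|\Delta-\Delta^\circ-\frac12Q\Delta\|\le\frac12\|Q\Delta\|$. Using $(a+b)^2\le\frac43(a^2+3b^2)$, we obtain

$$\|\Delta^\circ\|^2\le\Big(\|(I-\tfrac12Q)\Delta\|+\tfrac12\|Q\Delta\|\Big)^2\le\tfrac43\,\Delta^\top(I-Q+Q^2)\Delta\le\tfrac43\|\Delta\|^2.$$

Let $Q_j$ be the $j$th block row of $Q$, and let $\theta_j$ be a top right singular vector of $Q_j$. The projection acts blockwise, and it either leaves a block unchanged or sends it to $\partial\Xi_j$. Since $\|Q_j\|\le1$,

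$$\|\Delta^\circ_j\|\ge\min\{\|Q_j\xi^i\|,r_{ij}\}\ge\|Q_j\|\min\{|\theta_j^\top\xi^i|,r_{ij}\}.$$

We square, sum over $j$, and average over $i$. The claim follows from $\sum_j\|Q_j\|^2\ge\|Q\|^2=1$. ∎

### B. The phase transition

We can now determine the order of the exactness radius on both sides of $N=d$.

**Theorem 6.** *Let Assumption 1 hold and fix $\eta\in(0,1)$. There are $c,C>0$, depending only on $K$ and $\eta$, such that $c\le d^2\epsilon_\partial\le C$ with probability at least $1-C/N$, and the following statements hold.*

*(i) If $N\le(1-\eta)d$, then with probability at least $1-C/N$,*

$$c\,\frac{\lceil N/k\rceil}{d^2}\le\epsilon_k^\star\le C\,\frac{\lceil N/k\rceil}{d^2}\qquad\text{for all }k\ge1.$$

*Moreover, with probability at least $1-Ce^{-cd}$,*

$$\epsilon_\partial\le\epsilon_k^\star\le(1+CN/d)\,\epsilon_\partial\qquad\text{for all }k\ge N.$$

*(ii) If $N\ge(1+\eta)d$, then with probability at least $1-Ce^{-cN}$,*

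$$c\le\epsilon_k^\star\le4\qquad\text{for all }k\ge1.$$

*Proof.* See Appendices C and D. ∎

As a guarantee for all cost matrices, (3) is thus sharp up to a factor $1+o(1)$ when $N=o(d)$, and up to a constant when $N\le(1-\eta)d$. When $N\ge(1+\eta)d$, it loses a factor of order $d^2$. Even for costs of fixed rank, the radius jumps from order $1/d$ to order one between $N=(1-\eta)d$ and $N=(1+\eta)d$.

With a larger constant in the sample size, the horizon-free bound needs neither independent entries nor densities.

**Theorem 7.** *Let Assumption 2 hold. There is an absolute constant $C$ such that, if $N\ge Cd/\beta^2$, then $\epsilon_d^\star\ge\frac38\beta s^2$ with probability at least $1-d\,e^{-N\beta^2/8}$.*

*Proof.* See Appendix E. ∎

### C. Consequences for DRInC design

**Corollary 8.** *Fix a controllable and observable plant and a weight $D\succ0$.*

*(i) Under the hypotheses of Theorem 6(ii) or Theorem 7, and with the probability stated there, the DRInC program has the same value and minimizers as the exact problem for all $\epsilon\le c$ or all $\epsilon\le\frac38\beta s^2$, respectively.*

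*(ii) Let $\Xi\subseteq[-1,1]^d$ and impose no safety constraints. There are $T_0$ and $\bar\epsilon$, depending only on the plant and $D$, such that $\overline V_\epsilon>V_\epsilon$ for all $T\ge T_0$, all samples, and all $\epsilon>\bar\epsilon$.*

*Proof.* In (i), the two objectives agree on the whole feasible set. For (ii), controllability and observability give an achievable response of some length $T_0$ [12]. Padding it with zeros bounds $V_\epsilon$ by a constant independent of $T$, $\epsilon$, and the samples. On the other hand, (1) forces $\Phi_{xw}(1)=I$, so (4) gives $\overline V_\epsilon\ge\epsilon\lambda_{\min}(D)$. ∎

The cost matrices behind Theorem 6(i) are built from the samples and need not come from a given plant. Our last result shows that the optimizer of a fixed design problem can meet the same obstruction.

**Theorem 9.** *Consider the scalar plant $x_{t+1}=u_t+w_t$, $y_t=x_t+v_t$, with $D=I_2$, $T\ge2$, $\Xi=[-1,1]^d$, and no safety constraints. Let the entries of $\xi$ be i.i.d. with law*

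$$\tfrac14\delta_{-1}+\tfrac12\operatorname{Unif}[-1,1]+\tfrac14\delta_{1}.$$

*There are absolute constants $c,C>0$ such that the following statements hold with probability at least $1-Ce^{-cN}$.*

*(i) If $N\le cT$, then $\overline V_\epsilon>V_\epsilon$ for every $\epsilon>0$.*

*(ii) If $N\ge CT$, then $\overline V_\epsilon=V_\epsilon$ for every $0<\epsilon\le c$.*

*Proof.* Part (ii) follows from Remark 1, Theorem 7, and Corollary 8. Part (i) is proved in Appendix F. ∎

The linear sample size in Theorem 7 is therefore necessary up to a constant, even if one asks only for the optimal value of a single design problem.

**Remark 2.** These results concern the exactness of (2). We do not estimate the gap when exactness fails, and Theorem 9(i) does not assert that the two problems have different minimizers.

## V. A Worked Example

Let the entries of $\xi$ be i.i.d. and uniform on $[-1,1]$. Fix $d$ and let $N\to\infty$; all limits below hold almost surely. The distances $r_{ij}$ are uniform on $[0,1]$, so

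$$\epsilon_\partial\to\frac{2}{(d+1)(d+2)}.$$

By (F1), $\mathbb P(\min\{|\theta^\top\xi^i|,r_{ij}\}\ge t)\ge1-(1+\sqrt2)t$. Integrating against $2t\,dt$ and applying the uniform law of large numbers gives $\liminf\kappa\ge\frac13(1+\sqrt2)^{-2}$.

Conversely, for $Q=e_1e_1^\top$ the maximizer replaces $\xi^i_1$ by its sign. Hence $\epsilon(Q)\to\mathbb E(1-|\xi_1|)^2=1/3$. With Proposition 5, we get for every $d$ and $k$

$$0.042<\liminf_N\epsilon_k^\star\le\limsup_N\epsilon_k^\star\le\tfrac13.$$

The double integrator in [1] has $T=9$ and $d=30$. With this noise law, (3) certifies radii up to $1/496$ in the limit, and Proposition 5 certifies radii more than $20$ times larger. For $T=99$, the factor exceeds $1900$.

## VI. Conclusion

For independent disturbances with densities bounded above and below on a box, we have determined the order of the largest radius at which the relaxation of [1] is uniformly exact, outside an arbitrarily narrow proportional window around $N=d$. Below this window, the boundary-distance condition can be improved only by a factor of order $\lceil N/k\rceil$. Above it, exactness holds up to a radius independent of the horizon. A scalar example shows that synthesis itself can require a number of samples proportional to the horizon. Open questions include the behavior for $N=d+o(d)$, and whether the limiting radius in Section V equals $1/3$.

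## References

[1] J.-S. Brouillon, A. Martin, J. Lygeros, F. Dörfler, and G. Ferrari-Trecate, "Distributionally robust infinite-horizon control: from a pool of samples to the design of dependable controllers," arXiv:2312.07324.

[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, 2018.

[3] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh, "Wasserstein distributionally robust optimization: theory and applications in machine learning," *INFORMS TutORials in Operations Research*, 2019.

[4] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

[5] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653.

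[6] A. Martin and G. Belgioioso, "The price of distributional robustness in linear quadratic control," arXiv:2609.17113.

[7] N. D. Dizon, Q. Y. Huang, T. D. Chuong, G. Li, and V. Jeyakumar, "Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls," arXiv:2602.20660.

[8] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[9] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[10] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

[11] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, vol. 50, 2022.

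[12] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[13] J. Blanchet and K. Murthy, "Quantifying distributional model risk via optimal transport," *Math. Oper. Res.*, vol. 44, 2019.

[14] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[15] R. Vershynin, *High-Dimensional Probability*, 1st ed. Cambridge Univ. Press, 2018.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

## Appendix

### A. Proof of Proposition 3

If $Q$ is the projector onto $L$, every point of $(\xi^i+L)\cap\Xi$ is a maximizer. We perturb this projector so that each sample selects the nearest boundary point of its slice.

Let the columns of $W$ be an orthonormal basis of $L$. The set $\mathcal K_i=\{y:\xi^i+Wy\in\Xi\}$ is compact and convex, with the origin in its interior. Let $y_i$ be a boundary point of least norm, so that $\|y_i\|=\delta_i(L)>0$. The centered ball of this radius lies in $\mathcal K_i$. A hyperplane supporting $\mathcal K_i$ at $y_i$ also supports this ball, and hence

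$$y_i^\top(y-y_i)\le0\qquad\text{for all }y\in\mathcal K_i.$$

Choose a unit vector $a$ with $a^\top y_i\ne0$ for all $i$. Set $P=I-aa^\top$, $b_i=(I+P)y_i$, and $\varphi_i(y)=2b_i^\top y-y^\top Py$. On $\mathcal K_i$,

$$\varphi_i(y)-\varphi_i(y_i)=2y_i^\top(y-y_i)-(y-y_i)^\top P(y-y_i)\le0.$$

Equality requires $y-y_i$ to be parallel to $a$ and orthogonal to $y_i$. Thus $y_i$ is the unique maximizer of $\varphi_i$ on $\mathcal K_i$.

The samples and the columns of $W$ are jointly linearly independent. There is therefore a matrix $\Gamma$ with $\Gamma\xi^i=b_i$ for all $i$ and $\Gamma W=0$. For small $\tau>0$, define

$$F_\tau=(I-\tfrac\tau2P)W^\top+\tau\Gamma,\qquad Q_\tau=F_\tau^\top F_\tau.$$

Then $\operatorname{rank}Q_\tau\le k$. Since $F_\tau F_\tau^\top=(I-\frac\tau2P)^2+\tau^2\Gamma\Gamma^\top$ and $Pa=0$, we have $\lambda_\tau:=\lambda_{\max}(Q_\tau)=1+O(\tau^2)$.

Write $\zeta=\xi^i+Wy+y^\perp$ with $y^\perp\perp L$. Then $F_\tau\zeta=(I-\frac\tau2P)y+\tau b_i+\tau\Gamma y^\perp$. Uniformly over $\zeta\in\Xi$,

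$$\zeta^\top Q_\tau\zeta-\lambda_\tau\|\zeta-\xi^i\|^2=\tau\big[\varphi_i(y)+2y^\top\Gamma y^\perp\big]-\|y^\perp\|^2+O(\tau^2).$$

Comparing any maximizer with the feasible point $(y_i,0)$ gives

$$\varphi_i(y)+2y^\top\Gamma y^\perp-\|y^\perp\|^2/\tau\ge\varphi_i(y_i)-O(\tau).$$

Hence $y^\perp\to0$ as $\tau\to0$, and every limit point of $y$ maximizes $\varphi_i$ on $\mathcal K_i$. All maximizers therefore converge to $\xi^i+Wy_i$, so $\epsilon(Q_\tau)\to\mathcal D(L)$. Lemma 1 concludes the proof. ∎

The same expansion holds for $Q_\tau+\tau^2I$. The upper bounds on $\epsilon_d^\star$ thus persist if one allows only positive definite costs, as in [1, Lemma 3].

### B. Proof of Corollary 4

The lower bound is Proposition 2. For the upper bound, let $r_i=\min_jr_{ij}$, attained at $j(i)$. Partition the samples into at most $k$ nonempty groups of size at most $\lceil N/k\rceil$. For a group $\mathcal G$, put

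$$t_j=\pi^{-1}\max\{r_i:i\in\mathcal G,\ j(i)=j\},$$

with $t_j=0$ if the set is empty.

Following Bang [8], choose signs $\sigma_j$ that maximize the norm of $g=\Pi\sum_j\sigma_jt_je_j$. Flipping $\sigma_j$ changes $\|g\|^2$ by $4t_j^2\Pi_{jj}-4\sigma_jt_jg_j$, which must be nonpositive. Thus $|g_j|\ge t_j\Pi_{jj}$, and $|g_{j(i)}|\ge r_i$ for every $i\in\mathcal G$. Consequently, one of the points $\xi^i\pm g$ is not in the interior of $\Xi$.

Let $L$ be spanned by the vectors $g$ of all groups. It is orthogonal to the samples and has dimension at most $k$. For $i\in\mathcal G$,

$$\delta_i(L)^2\le\|g\|^2\le\sum_jt_j^2\le\pi^{-2}\sum_{i'\in\mathcal G}r_{i'}^2.$$

Averaging gives $\mathcal D(L)\le\lceil N/k\rceil\pi^{-2}\epsilon_\partial$, and Proposition 3 applies. ∎

### C. A lemma on tall random matrices

Both parts of Theorem 6 use the following variant of a standard net argument, compare [10]. We include the proof because the entries need not be centered.

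**Lemma 10.** *Let $X$ be an $M\times M'$ matrix with $M\ge(1+\eta)M'$ and $\operatorname{rank}\mathbb EX\le1$. Suppose its entries are independent, lie in $[-1,1]$, and have densities at most $K$. There are $\gamma,s,C>0$, depending only on $K$ and $\eta$, such that the following holds with probability at least $1-Ce^{-M}$: for every unit vector $\theta$, at least $\gamma M$ entries of $X\theta$ exceed $s$ in absolute value.*

*Proof.* Set $\gamma=\eta/(3+3\eta)$, so that $M'\le(1-3\gamma)M$. Let $X^\circ=X-\mathbb EX$. By (F2), $\|X^\circ\|\le C_0\sqrt M$ with probability at least $1-2e^{-M}$. For a fixed unit vector $a$, we can write $X\theta=X^\circ\theta+b(\theta)a$ with $|b(\theta)|\le M$.

For $s\in(0,1)$, put $\rho=s\sqrt\gamma/(C_0+1)$. Take a $\rho$-net of the unit sphere with at most $(3/\rho)^{M'}$ points, and a $\rho\sqrt M$-net of $[-M,M]$ with at most $3\sqrt M/\rho$ points. When the norm bound holds, each $X\theta$ is within $s\sqrt{\gamma M}$ of a vector $X^\circ\theta'+b'a$ with $(\theta',b')$ in these nets. The two vectors differ by more than $s$ in at most $\gamma M$ entries.

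If the conclusion fails, some net vector therefore has at least $(1-2\gamma)M$ entries in $[-2s,2s]$. Its entries are independent, and by (F1) each lies in this interval with probability at most $4\sqrt2Ks$. For small $s$, the union bound is at most

$$\frac{3\sqrt M}{\rho}\Big(\frac3\rho\Big)^{M'}2^M(4\sqrt2Ks)^{(1-2\gamma)M}\le\frac{3\sqrt M}{\rho}\,(C_1s^\gamma)^M,$$

where $C_1$ depends only on $K$ and $\eta$. Choosing $s$ so that $C_1s^\gamma\le e^{-2}$ concludes the proof. ∎

### D. Proof of Theorem 6

Let $X$ be the $N\times d$ matrix whose rows are the samples. Its mean has rank at most one. Constants may change from line to line.

*Order of $\epsilon_\partial$.* By Assumption 1, $r_i=\min_jr_{ij}$ satisfies $\mathbb P(r_i\le t)\le2Kdt$ and $\mathbb P(r_i>t)\le e^{-2dt/K}$. Hence $\mathbb E(dr_i)^2\ge c$ and $\mathbb E(dr_i)^4\le C$. Chebyshev's inequality gives $c\le d^2\epsilon_\partial\le C$ with probability at least $1-C/N$.

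*Upper bounds in (i).* We may assume $d\ge4/\eta$, since otherwise the claims are vacuous for large $C$. Then $d-1\ge(1+\eta/2)N$. Let $X_{-j}$ be $X$ without its $j$th column. Apply Lemma 10 to each $X_{-j}^\top$. With probability at least $1-Ce^{-cd}$, all these matrices have smallest singular value at least $c\sqrt d$.

Column $j$ has norm at most $\sqrt N$. Solving for the other coordinates therefore gives $y\in\ker X$ with $y_j=1$ and $\|y\|^2\le1+CN/d$. It follows that

$$\Pi_{jj}\ge y_j^2/\|y\|^2\ge(1+CN/d)^{-1}.$$

Since $N\le d$, Corollary 4 yields $\epsilon_k^\star\le\lceil N/k\rceil(1+CN/d)\epsilon_\partial$ for all $k$. This proves both upper bounds.

*Lower bounds in (i).* We already know that $\epsilon_k^\star\ge\epsilon_\partial$. By Proposition 2, it remains to show that $\mathcal D(L)\ge cN/(kd^2)$ whenever $\dim L\le k$.

Put $\Lambda=32eKd$ and $N_j(t)=\#\{i:r_{ij}\le t\}$. Let $U_j$ be the largest integer $l\ge0$ with $N_j(l/\Lambda)\ge l$. Then

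$$N_j(t)\le U_j+\Lambda t\qquad\text{for all }t\ge0.\tag{6}$$

Indeed, if $l=N_j(t)>\Lambda t$, then $N_j(l/\Lambda)\ge l$, so $l\le U_j$. For $l\ge1$,

$$\mathbb P(U_j=l)\le\binom Nl\Big(\frac{2Kl}{\Lambda}\Big)^l\le\Big(\frac N{16d}\Big)^l.$$

Thus $\mathbb EU_j\le\mathbb EU_j^2\le N/(8d)$. The $U_j$ are independent, so Chebyshev's inequality gives $\sum_jU_j\le N/2$ with probability at least $1-1/N$.

On this event, take any $L$ of dimension at most $k$. Let $\ell_j$ be the diagonal entries of its orthogonal projector. Then $\sum_j\ell_j\le k$, and $y_j^2\le\ell_j\|y\|^2$ for $y\in L$. Each sample therefore has an index $j(i)$ with $\delta_i(L)^2\ge r_{ij(i)}^2/\ell_{j(i)}$.

Set $t_j=\max\{r_{ij}:j(i)=j\}$, or $t_j=0$ if no sample has index $j$. By (6),

$$N\le\sum_jN_j(t_j)\le N/2+\Lambda\sum_jt_j.$$

The Cauchy–Schwarz inequality now gives

$$\mathcal D(L)\ge\frac1N\sum_{j:\,t_j>0}\frac{t_j^2}{\ell_j}\ge\frac{(\sum_jt_j)^2}{Nk}\ge\frac{N}{4\Lambda^2k}.$$

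*Part (ii).* Apply Lemma 10 to $X$, and decrease $s$ so that $2Ks\le\gamma/4$. By Hoeffding's inequality and a union bound, with probability at least $1-Ce^{-cN}$ every column $j$ has at most $\gamma N/2$ samples with $r_{ij}<s$. For every $j$ and every unit $\theta$, at least $\gamma N/2$ samples then satisfy both $|\theta^\top\xi^i|\ge s$ and $r_{ij}\ge s$. Hence $\kappa\ge\gamma s^2/2$, and Proposition 5 gives the lower bound.

For $Q=e_1e_1^\top$, maximizers differ from their samples only in the first entry. Thus $\epsilon_k^\star\le\epsilon(Q)\le4$. ∎

### E. Proofs of Theorem 7 and Remark 1

For a fixed block $j$, the event in Assumption 2 is a union of two half-spaces intersected with a fixed set. As $\theta$ varies, these events form a class of VC dimension $O(d)$. Apply (F3) with $t=\beta/4$ and take a union bound over the at most $d$ blocks. With the stated probability, every such event contains at least $\beta N/2$ samples. Hence $\kappa\ge\beta s^2/2$, and Proposition 5 proves Theorem 7.

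In the first case of Remark 1, choose $s_0>0$ so that the event $\operatorname{dist}(\xi_j,\partial\mathcal I)\ge s_0$ has positive probability and $\xi_j$ has positive variance given it. Conditionally on this event, the entries remain independent and bounded. Thus $\theta^\top\xi$ has variance bounded below and fourth central moment bounded above, uniformly in $\theta$ and $d$. It follows that $\mathbb E(\theta^\top\xi)^4\le C(\mathbb E(\theta^\top\xi)^2)^2$ under the conditional law, and the Paley–Zygmund inequality gives the claim.

In the second case, either the even or the odd times carry at least half of $\|\theta\|^2$. Given the other times, these entries are independent with densities at most $K^3$. By (F1), $\theta^\top\xi$ has density at most $2K^3$. The event in Assumption 2 therefore has probability at least $1-4K^3s-2Ks$. ∎

### F. Proof of Theorem 9(i)

Put $\alpha=N/T$ and assume that $\alpha$ is below a small absolute constant. The constants $c,C$ below are absolute and do not depend on this choice.

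*Step 1: parametrization.* For a window $\zeta$ and $l=0,\dots,T-1$, call $(w_{t-l-1},v_{t-l})$ *pair $l$*. Let $o_l(\zeta)$ be the sum of its two entries, and let $a(\zeta)=w_{t-1}$. The solutions of (1) are

$$\Phi_{uv}=Y(z),\qquad\Phi_{xv}=\Phi_{uw}=z^{-1}Y(z),\qquad\Phi_{xw}=z^{-1}+z^{-2}Y(z),$$

where $Y(z)=\sum_{l=0}^{T-2}Y_lz^{-l}$ is arbitrary. Thus

$$\Phi\zeta=\Big(a(\zeta)+\sum_lY_lo_{l+1}(\zeta),\ \sum_lY_lo_l(\zeta)\Big).$$

The rows of $\Phi$ have squared norms $1+2\|Y\|^2$ and $2\|Y\|^2$. These differ, so the top singular value is simple. Moreover,

$$1+2\|Y\|^2\le\|\Phi\|^2\le1+4\|Y\|^2.\tag{7}$$

For $q\in\mathbb R^2$, define $b(q,\zeta)\in\mathbb R^{T-1}$ by $b_l=q_1o_{l+1}(\zeta)+q_2o_l(\zeta)$, for $l=0,\dots,T-2$. Then $\|b(q,\zeta)\|\le2\|q\|\|\zeta\|$, and the gradient of $\|\Phi\zeta\|^2$ in $Y$ is $2b(\Phi\zeta,\zeta)$.

Let $O$ be the matrix that maps $\mathbf q=(q^1,\dots,q^N)\in\mathbb R^{2N}$ to $\sum_ib(q^i,\xi^i)$. Then

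$$\Phi\xi^i=(a(\xi^i),0)+(O^\top Y)^i.\tag{8}$$

We write $\mathbf q^{-i}$ for $\mathbf q$ with its $i$th block set to zero.

*Step 2: an event of high probability.* Let $J_i$ be the set of odd $l\le T-2$ for which pairs $l$ and $l+1$ of $\xi^i$ both equal $(1,-1)$. With $e_0$ the first basis vector of $\mathbb R^{T-1}$, let

$$E_i=\{b(q,\xi^i):q\in\mathbb R^2\}+\mathbb Re_0.$$

This subspace has dimension at most three. With probability at least $1-Ce^{-cN}$, the following hold for all $i$, all $\mathbf q$, and all $Y'\in E_i$:

$$c\sqrt T\|\mathbf q\|\le\|O\mathbf q\|\le C\sqrt T\|\mathbf q\|,\tag{9}$$

$$\|(O\mathbf q)_{J_i}\|\ge c\sqrt T\|\mathbf q^{-i}\|,\tag{10}$$

$$\sum_{i'\ne i}\Big(a(\xi^{i'})+\sum_lY'_lo_{l+1}(\xi^{i'})\Big)^2\ge N/4.\tag{11}$$

Indeed, the odd rows of $O$ form a matrix of i.i.d. centered entries with variance $4/3$, bounded by $2$. So do the even rows. Hence (F2) gives (9).

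Each odd $l\le T-2$ belongs to $J_i$ independently with probability $1/256$. Thus $|J_i|\ge T/1024$ except with probability $Ce^{-cT}$. In the rows $J_i$, the two columns of sample $i$ vanish, and the other entries are i.i.d. given $\xi^i$. A second use of (F2) gives (10).

For (11), the vector $(a(\xi^{i'}))_{i'\ne i}$ is independent of $\xi^i$ and of all pairs $l\ge1$ of the other samples. Given these, (11) bounds its squared distance from a fixed subspace of dimension at most three. Its entries are independent and centered, with variance $2/3$. By Hoeffding's inequality, except with probability $Ce^{-cN}$, its squared norm is at least $N/2$ and each of its coordinates in an orthonormal basis of that subspace has square at most $N/12$. This gives (11).

A union bound over $i$ completes this step. The event does not depend on $\epsilon$, and we work on it from now on.

*Step 3: consequences of exactness.* Suppose that $\overline V_\epsilon=V_\epsilon$ for some $\epsilon>0$. The function $\mathcal S_\epsilon(\Phi^\top\Phi)$ is continuous in $Y$ and at least $\epsilon\|\Phi\|^2$, so it has a minimizer $Y$. Let $\lambda\ge\|\Phi\|^2\ge1$ attain the second minimum in (4). Then

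$$\mathcal R_\epsilon(\Phi^\top\Phi)=\lambda\epsilon+G(\lambda)=V_\epsilon\le1,$$

where the last bound comes from the choice $Y=0$.

By (8) and (9), some $Y^\circ$ with $\|Y^\circ\|^2\le C\alpha$ satisfies $\Phi^\circ\xi^i=0$ for all $i$. Its worst-case cost is at most $\epsilon\|\Phi^\circ\|^2$. Hence $\|\Phi\|\le\|\Phi^\circ\|$, and (7) gives $\|Y\|^2\le C\alpha$.

The Wasserstein ball is convex and weakly compact. The expected cost is convex and continuous in $Y$, and linear and continuous in the law. Sion's theorem [16] therefore gives a worst-case law under which $Y$ minimizes the expected cost. Couple this law optimally with the samples, obtaining a uniform index $i$ and a window $\zeta$. Both bounds used in

$$V_\epsilon=\mathbb Ef_i(\zeta,\lambda)+\lambda\,\mathbb E\|\zeta-\xi^i\|^2\le G(\lambda)+\lambda\epsilon$$

must then be tight. Together with the optimality of $Y$, this gives

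$$\zeta\in\mathcal Z_i(\lambda)\text{ a.s.},\qquad\mathbb E\|\zeta-\xi^i\|^2=\epsilon,\qquad\mathbb E\,b(\Phi\zeta,\zeta)=0.\tag{12}$$

Let $\nu$ and $\omega$ be top right and left singular vectors of $\Phi$, with $\Phi\nu=\|\Phi\|\omega$. Each $\mathcal Z_i(\lambda)$ is a point or a segment parallel to $\nu$. We can thus write $\zeta=\bar\zeta^i+\tau\nu$, with $\bar\zeta^i\in\mathcal Z_i(\lambda)$ and $\mathbb E[\tau\mid i]=0$. Set

$$q^i=\Phi\bar\zeta^i,\qquad\sigma^2=\mathbb E\tau^2,\qquad g=b(\Phi\nu,\nu).$$

Jensen's inequality gives $\|\mathbf q\|^2\le NV_\epsilon\le N$. By (5), $\|\bar\zeta^i-\xi^i\|\le\|\Phi^\top q^i\|/\lambda$, so

$$\|\bar\zeta^i-\xi^i\|\le\|q^i\|,\qquad\|\Phi\xi^i\|\le2\|q^i\|.\tag{13}$$

By bilinearity, the last identity in (12) becomes

$$O\mathbf q+N\sigma^2g=\rho,\qquad\rho:=-\sum_ib(q^i,\bar\zeta^i-\xi^i),\qquad\|\rho\|\le2\|\mathbf q\|^2.\tag{14}$$

Since $\|\rho\|\le2\sqrt{\alpha T}\|\mathbf q\|$ and $\alpha$ is small, (9) and (14) imply

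$$\|\mathbf q\|\le CN\sigma^2\|g\|/\sqrt T.\tag{15}$$

Finally, expanding $g=b(\omega,\Phi^\top\omega)$, with $Y_{-1}=Y_{T-1}=0$, gives

$$g_l=2Y_l+\omega_1\omega_2\big(\mathbb 1_{\{l=0\}}+2Y_{l-1}+2Y_{l+1}\big).$$

The second row of $\Phi$ has norm $\sqrt2\|Y\|$, so $|\omega_2|\le\sqrt2\|Y\|$. Therefore

$$\|g\|\le C\sqrt\alpha,\qquad\operatorname{dist}(g-2Y,\mathbb Re_0)\le C\alpha.\tag{16}$$

*Step 4: contradiction.* If $\sigma=0$, then (15) gives $\mathbf q=0$. By (13), $\zeta=\xi^i$ almost surely, which contradicts $\epsilon>0$ in (12).

Hence $\sigma>0$, and some $\mathcal Z_i(\lambda)$ is a nondegenerate segment. Fix this $i$, and consider a pair $l\ge1$ on which $\xi^i$ equals $(1,-1)$. The two corresponding columns of $\Phi$ coincide. Thus $\nu$ has equal entries on this pair, and so does $\Phi^\top\Phi\zeta$ for every $\zeta$.

By (5), every point of $\mathcal Z_i(\lambda)$ then has at least one of these two entries at an endpoint of $[-1,1]$. If $\nu$ were nonzero on the pair, both entries would be interior at the midpoint of the segment. So $\nu$ vanishes on all such pairs, and $g_l=0$ for $l\in J_i$.

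Restricting (14) to $J_i$ and using (10) now gives

$$\|\mathbf q^{-i}\|\le C\|\mathbf q\|^2/\sqrt T\le C\sqrt{\alpha N}.\tag{17}$$

By (14), $N\sigma^2g=-b(q^i,\xi^i)+\rho-O\mathbf q^{-i}$, and the first term on the right lies in $E_i$. We bound the other two terms using (14), (9), and (17). With $\|\mathbf q\|\le\sqrt N$, (15), and (16), this gives

$$\operatorname{dist}(g,E_i)\le\frac{C\|\mathbf q\|^2}{N\sigma^2}\le C\sqrt\alpha\,\|g\|\le C\alpha.$$

By (16), there is therefore some $Y'\in E_i$ with $\|Y-Y'\|\le C\alpha$. For this $Y'$, (8), (9), (13), and (17) bound the square root of the left-hand side of (11) by

$$\Big(\sum_{i'\ne i}\|\Phi\xi^{i'}\|^2\Big)^{1/2}+\|O\|\,\|Y-Y'\|\le2\|\mathbf q^{-i}\|+C\alpha\sqrt T\le C\sqrt{\alpha N}.$$

For small $\alpha$ this is less than $\sqrt N/2$, contradicting (11). Thus $\overline V_\epsilon>V_\epsilon$ for every $\epsilon>0$. ∎
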